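\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ee}{\mathrm e}
\newcommand{\gl}{\gamma_{\mathrm{loc}}}
\newcommand{\dz}[1]{\|#1\|_{\mathbb Z}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Transit-Time Limits of Localized Flux Feedback\\ for Incompressible Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kitsos and Manchester stabilize the continuity equation by a flux whose divergence is localized. We determine the performance that remains when the flux itself must vanish outside the actuator. We consider a steady incompressible flow, a uniform reference density, zero-mean perturbations, and a connected Lipschitz actuator satisfying their characteristic damping condition with horizon \(T\). Their feedback achieves \(L^2\) gain at most \(2T\), however small the actuator. For localized fluxes, the least gain over all controls equals \(1/\Delta_2\), up to absolute factors and an additive \(T\). Here \(\Delta_p\) is an explicit \(L^p\) distance of the transit times from resonance. For linear time-invariant feedback that keeps the density nonnegative, the same holds with \(1/\Delta_1\), up to a logarithm that cannot be removed in general. For a rotating disk with a fixed arrangement of \(n\) straight spokes of relative area \(\varepsilon\to0\), the two gains are at least of order \(\varepsilon^{-1/(2n)}\) and \(\varepsilon^{-1/n}\), and both exponents are attained. With two spokes, one of them bent, both gains stay bounded.
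\end{abstract}

\section{Introduction}

Stabilization of a hyperbolic equation from a subregion is usually decided by whether all rays reach that subregion in bounded time \cite{BLR}. For continuity equations, Kitsos and Manchester \cite{KM} express this principle as a finite-time characteristic damping condition and derive exponential and input-to-state stability (ISS) estimates. Their feedback prescribes a localized divergence of the control flux. They point out that it need not conserve mass and that the flux itself need not be localized, and they leave mass, positivity, and flux constraints open.

The present paper shows how much of the ISS estimate survives localization of the flux and positivity of the density. An actuator with a localized flux cannot destroy an error. It can only store the error or release it along other characteristics. If the times that characteristics spend outside the actuator are close to multiples of a common period, then whatever is released returns in phase, and the storage capacity limits the performance. The damping condition does not detect this effect.

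Several related directions have been studied. Continuity equations with localized velocity controls are treated in \cite{DMR,PR}, and transport with nonconservative localized damping in \cite{AH}. Localized controls of zero mean are classical for dispersive equations \cite{RZ}. For a prescribed flow on a network, rational dependence of the cycle times governs asymptotic periodicity \cite{KS}, and a mass buffer restores convergence \cite{DM}. Diophantine conditions also govern the control of strings \cite{DZ}, and sharp arithmetic costs for point sources were recently obtained in \cite{AS}. These works concern controllability, control effort, or the convergence of given dynamics. Here we optimize the disturbance gain over all controllers, with unlimited effort and in any dimension \(m\ge2\). We know of no earlier bounds of this kind.

Our results concern steady incompressible flows and a uniform reference, under Assumption~\ref{ass}. Let \(\gl\) be the best \(L^2\) gain with a localized flux, and let \(\gamma_+\) be the best gain of a positive linear time-invariant feedback with a localized flux. First, we associate explicit numbers \(\Delta_1,\Delta_2\) with the transit times and prove
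\[
T+\gl\asymp 1/\Delta_2
\]
with absolute constants. The lower bound holds even for nonlinear controls that know the perturbation in advance, and a bounded linear state feedback attains the upper bound. Second, we prove
\[
\frac{c}{\Delta_1}\le T+\gamma_+\le\frac{C\log(\ee+\Lambda)}{\Delta_1},
\]
where \(\Lambda\), defined in \eqref{Lambda}, is at most the inverse relative volume of the actuator. Third, we compute the orders of both gains for a rotating disk with thin spokes. They range from bounded to polynomially large while the damping condition stays the same. Finally, we construct actuators for which the factor \(\log(\ee+\Lambda)\) is necessary.

Section~\ref{s:set} defines the two gains, and Section~\ref{s:geo} develops the geometry of transit times. Sections~\ref{s:loc} and~\ref{s:pos} treat \(\gl\) and \(\gamma_+\). Section~\ref{s:ex} contains the examples.

\paragraph*{Notation}
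We write \(\dz{x}\) for the distance from \(x\) to \(\mathbb Z\). The letters \(c,C\) denote positive absolute constants unless stated otherwise, and \(a\asymp b\) means \(cb\le a\le Cb\). States and controls are real. Complex trajectories are formed from their real and imaginary parts, which does not change any gain below.

\section{Problem Setting}\label{s:set}

In this section, we state the hypotheses and define the performance measures. Let \(\Omega\subset\mathbb R^m\), \(m\ge2\), be a bounded \(C^2\) domain. As in \cite{KM}, the density satisfies \(\partial_t\rho+\nabla\cdot(\rho u+J)=w\), with control flux \(J\) and perturbation \(w\).

\begin{assumption}\label{ass}
The field \(u\in C^1(\overline\Omega;\mathbb R^m)\) is divergence free and tangent to \(\partial\Omega\), with flow \(X_t\), and the reference is \(\rho^\star\equiv1\). The actuator \(U\Subset\Omega\) is a connected open Lipschitz set. The invariant open set \(K:=\bigcup_{t\in\mathbb R}X_t(U)\) satisfies \(|K|>|U|\), and there are \(T,m_T>0\) such that
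\begin{equation}\label{cdc}
\int_0^T 1_U(X_t(x))\,dt\ge m_T,\qquad x\in K.
\end{equation}
\end{assumption}

Condition \eqref{cdc} is the characteristic damping condition of \cite{KM} on the support family \(K\). There is no compression, so the gain condition of that paper holds for every positive feedback gain.

Put \(d\nu:=dx/|K|\) on \(K\) and \(\varepsilon:=\nu(U)\). The norm of \(L^p(\nu)\) is \(\|\cdot\|_p\), and \(\|\cdot\|:=\|\cdot\|_2\). Let \(H\subset L^2(\nu)\) consist of the functions of mean zero, extended by zero to \(\Omega\). The norm of \(L^2\) in time with values in \(L^2(\nu)\) is \(\|\cdot\|_{L^2_t}\). We write \(f_U\) for the mean of \(f\) over \(U\), and define the orthogonal projection
\[
Qf:=1_U(f-f_U).
\]
The error \(e:=\rho-1\) satisfies
\begin{equation}\label{pde}
\partial_te+\nabla\cdot(ue+J)=w .
\end{equation}
A localized flux cannot change the total mass, so we take errors and perturbations in \(H\).

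\begin{definition}
A \emph{localized trajectory} is a function \(e\in C([0,\infty);H)\) that satisfies \eqref{pde} in distributions on \((0,\infty)\times\Omega\), for some \(J\in L^2_{\rm loc}([0,\infty);L^2(\Omega;\mathbb R^m))\) vanishing outside \(U\). The number \(\gl\) is the infimum of all \(\gamma\) such that every \(w\in L^2(0,\infty;H)\) admits a localized trajectory with
\begin{equation}\label{gain}
e(0)=0,\qquad \|e\|_{L^2_t}\le\gamma\|w\|_{L^2_t}.
\end{equation}
\end{definition}

\begin{definition}
A \emph{positive feedback} is a \(C_0\)-semigroup \(S\) on \(H\) with two properties. Every function \(e(t)=S(t)e_0+\int_0^tS(t-s)w(s)\,ds\) is a localized trajectory, and \(1+e_0\ge0\) implies \(1+S(t)e_0\ge0\). The number \(\gamma_+\) is the infimum of the gains \eqref{gain} of all positive feedbacks.
\end{definition}

Clearly \(\gl\le\gamma_+\). An ISS estimate of the form used in \cite{KM},
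\[
\|e(t)\|^2\le C_1\ee^{-\alpha t}\|e_0\|^2+C_2\int_0^t\ee^{-\alpha(t-s)}\|w(s)\|^2ds,
\]
implies \eqref{gain} with \(\gamma^2=C_2/\alpha\). Our lower bounds therefore apply to such estimates.

For comparison, let \(D:=u\cdot\nabla\), with domain \(\mathcal D\), be the skew-adjoint generator of \(f\mapsto f\circ X_t\) on \(L^2(\nu)\). The feedback \(\nabla\cdot J=\kappa1_Ue\) of \cite{KM}, with \(\kappa=1/m_T\), has generator \(-D-1_U/m_T\). By \eqref{cdc}, its semigroup has norm at most \(\ee^{-\lfloor t/T\rfloor}\). Its gain, and its resolvent on the imaginary axis, are thus at most \(2T\). In particular,
\begin{equation}\label{km}
\|f\|\le2T\bigl(\|(D-i\xi)f\|+m_T^{-1}\|1_Uf\|\bigr),\qquad f\in\mathcal D,\ \xi\in\mathbb R .
\end{equation}

\paragraph*{Objective}
We seek the quantities that replace \(2T\) for \(\gl\) and \(\gamma_+\).

\section{Transit Times and Resonance}\label{s:geo}

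In this section, we decompose the uncontrolled region into excursions. We then construct an observable on which no localized flux acts directly.

\subsection{Excursion Coordinates}

Let \(G:=K\setminus\overline U\). Each \(x\in G\) lies on a maximal open arc of a characteristic contained in \(G\), called an \emph{excursion}. Its duration is the \emph{transit time} \(R(x)\), and \(0<R\le T\) by \eqref{cdc}. Let \(s(x)\in(0,R(x))\) be the time elapsed since the excursion began.

Let \(\Gamma_\pm\) be the sets of points where \(\partial U\) has a tangent plane and \(\pm u\cdot n_U>0\). Put \(d\mu:=|u\cdot n_U|\,dS/|K|\). Every \(y\in\Gamma_+\) starts an excursion, with duration \(R(y)\) and endpoint \(y'\). We identify functions on \(\Gamma_+\) with functions on \(G\) that are constant on excursions.

\begin{lemma}\label{coord}
For \(f\in L^1(G)\),
\[
\int_Gf\,d\nu=\int_{\Gamma_+}\int_0^{R(y)}f(X_s(y))\,ds\,d\mu(y).
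\]
The map \(y\mapsto y'\) carries \(\mu|_{\Gamma_+}\) to \(\mu|_{\Gamma_-}\).
\end{lemma}
\begin{proof}
The flow preserves volume and the field \(u\). Hence the Lipschitz map \((y,s)\mapsto X_s(y)\) on \(\partial U\times[0,T]\) has Jacobian \(|u\cdot n_U|(y)\) a.e. No excursion starts on \(\Gamma_-\). By the area formula, those starting outside \(\Gamma_+\cup\Gamma_-\) fill a null set. The map is injective on \(\{y\in\Gamma_+,\ 0<s<R(y)\}\), so the area formula gives the identity. Reversing time gives the same identity over \(\Gamma_-\). Applying both to \(f=g(y')/R\), with \(g\) bounded and measurable, proves the last claim.
\end{proof}

\subsection{Distance from Resonance}

For \(\xi\ge0\) and \(x\in G\), let \(\omega_\xi(x)\) be the point of \((2\pi/R(x))\mathbb Z\) nearest to \(\xi\), taking the smaller one in a tie. Put \(\omega_\xi:=0\) on \(K\setminus G\).

\begin{definition}
The \emph{detuning} at frequency \(\xi\) is \(d_\xi:=|\xi-\omega_\xi|\). For \(p=1,2\), define
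\begin{equation}\label{Delta}
\Delta_p:=\min_{\xi\ge\pi/T}\|d_\xi\|_p
=\min_{\xi\ge\pi/T}\Bigl(\varepsilon\xi^p+\int_G\operatorname{dist}\bigl(\xi,\tfrac{2\pi}{R}\mathbb Z\bigr)^p d\nu\Bigr)^{1/p}.
\end{equation}
\end{definition}

We have \(d_\xi\le\xi\) on \(K\) and \(d_\xi\le\pi/R\) on \(G\). For \(\xi\le\pi/T\), we have \(\omega_\xi=0\). Therefore
\begin{equation}\label{range}
\pi\varepsilon^{1/p}/T\le\Delta_p\le\pi/T .
\end{equation}
On \(G\) we also use
\begin{equation}\label{zeta}
\zeta_\xi:=\frac{1-\ee^{-i\xi R}}{R},\qquad \Re\zeta_\xi\ge0,\qquad \tfrac2\pi d_\xi\le|\zeta_\xi|\le d_\xi .
\end{equation}
Define the phase function \(\phi_\xi:=\ee^{i\omega_\xi s}\) on \(G\) and \(\phi_\xi:=1\) on \(K\setminus G\). It equals \(1\) at both ends of every excursion.

\begin{lemma}\label{test}
We have \(\phi_\xi\in\mathcal D\) and \(D\phi_\xi=i\omega_\xi\phi_\xi\). Along every localized trajectory, \(Z(t):=\ee^{-i\xi t}\int e(t)\phi_\xi\,d\nu\) satisfies
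\begin{equation}\label{Z}
\dot Z=\ee^{-i\xi t}\int\bigl(w+i(\omega_\xi-\xi)e\bigr)\phi_\xi\,d\nu .
\end{equation}
\end{lemma}
\begin{proof}
Since \(J=0\) on \(G\), the identity
\begin{equation}\label{weak}
\frac d{dt}\int ef\,d\nu=\int(e\,Df+wf)\,d\nu
\end{equation}
holds for \(f\in C_c^\infty(G)\). It holds for constants because \(e,w\in H\). It suffices to approximate \(\phi_\xi-1\) by elements of \(C_c^\infty(G)\) in the graph norm of \(D\).

By Lusin's theorem, there are increasing compact sets \(F_k\subset\Gamma_+\), exhausting \(\Gamma_+\) up to a \(\mu\)-null set, on which \(R\) is continuous. Let \(\chi_k:[0,1]\to[0,1]\) be \(k\)-Lipschitz, equal to \(1\) on \([2/k,1-2/k]\), and zero outside \([1/k,1-1/k]\). Put
\[
f_k:=(\phi_\xi-1)1_{F_k}(y)\chi_k(s/R).
\]
This function has compact support in \(G\). Since \(|\phi_\xi-1|\le2\xi\min(s,R-s)\), it is \(6\xi\)-Lipschitz along every characteristic, and so belongs to \(\mathcal D\). Dominated convergence gives \(f_k\to\phi_\xi-1\) and \(Df_k\to i\omega_\xi\phi_\xi\) in \(L^2\). Finally, the mollifications of \(f_k\) converge to \(f_k\) in the graph norm by the commutator lemma \cite[Lemma II.1]{DL}.
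\end{proof}

The next choice of test function will give both lower bounds. Suppose that \(\Delta_p<\pi/(2T)\), and let \(\xi\) attain the minimum in \eqref{Delta}. The function \(\phi_\xi\) has integral zero along each excursion with \(\omega_\xi\ne0\), and \(d_\xi=\xi\) where \(\omega_\xi=0\). Hence
\begin{equation}\label{psi}
\begin{gathered}
\beta:=\int\phi_\xi\,d\nu=\nu\{\omega_\xi=0\}\le(\Delta_p/\xi)^p\le\tfrac12,\\
\psi:=\overline{\phi_\xi}-\beta\in H,\qquad \int\psi\phi_\xi\,d\nu=\|\psi\|^2=1-\beta^2 .
\end{gathered}
\end{equation}

\section{The Optimal Gain of a Localized Flux}\label{s:loc}

In this section, we show that resonance of the transit times is the only obstruction to a small gain.

\begin{theorem}\label{thm1}
Under Assumption~\ref{ass},
\[
\frac1{2\Delta_2}\le T+\gl\le\frac C{\Delta_2}.
\]
The upper bound is achieved by a bounded linear state feedback \(e\mapsto J\) whose closed loop is exponentially stable on \(H\).
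\end{theorem}

\subsection{Lower Bound}

If \(\Delta_2\ge\pi/(2T)\), the term \(T\) suffices. Otherwise take \(\xi,\psi\) from \eqref{psi} with \(p=2\). Let \(w=k(t)\ee^{i\xi t}\psi\), where \(k\in C_c^1(0,\infty)\) is real and \(\|k\|_{L^2}=1\). Suppose that a localized trajectory satisfies \eqref{gain}. Multiplying \eqref{Z} by \(k\) and integrating by parts gives
\[
\|\psi\|^2\le(\Delta_2+\|k'\|_{L^2})\|e\|_{L^2_t}\le(\Delta_2+\|k'\|_{L^2})\gamma\|\psi\| .
\]
Dilating \(k\) makes \(\|k'\|_{L^2}\) arbitrarily small. Thus \(\gamma\ge\|\psi\|/\Delta_2\ge1/(2\Delta_2)\).

\subsection{A Matching Feedback}

We first prove a resolvent inequality. Only its first constant affects the gain, because control effort is not penalized.

\begin{lemma}\label{hautus}
Let \(M:=21/\Delta_2\). There is \(0<N<\infty\), depending on \(u\) and \(U\), such that
\[
\|f\|\le M\|(D-i\xi)f\|+N\|Qf\|,\qquad f\in\mathcal D\cap H,\ \xi\in\mathbb R .
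\]
\end{lemma}
\begin{proof}
Otherwise there are \(f_n\in\mathcal D\cap H\) and \(\xi_n\) with
\[
\|f_n\|=1,\qquad\|(D-i\xi_n)f_n\|\le1/M,\qquad Qf_n\to0 .
\]
By conjugation we may take \(\xi_n\ge0\). Along a subsequence, \(f_n\) converges in \(L^2(U)\) to a constant \(q\), and \(\xi_n\to\xi\in[0,\infty]\).

If \(\xi=\infty\), testing \((D-i\xi_n)f_n\) against \(C_c^\infty(U)\) gives \(q=0\). Then \eqref{km} and \eqref{range} give \(1\le2T/M\le2\pi/21\), a contradiction.

Let \(\xi<\infty\). A weak limit \(f\in\mathcal D\) equals \(q\) on \(U\), and \(g:=(D-i\xi)f\) satisfies \(\|g\|\le1/M\). On \(U\), we have \(g=-i\xi q\). By Lemma~\ref{coord}, almost every excursion is immediately preceded and followed by an interval spent in \(U\). Since \(f\) is absolutely continuous along almost every characteristic, it equals \(q\) at both ends, and
\[
-qR\zeta_\xi=\int_0^R\ee^{-i\xi s}g(X_s(y))\,ds .
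\]
The Cauchy--Schwarz inequality, Lemma~\ref{coord}, and \eqref{zeta} give \(|q|\,\|d_\xi\|\le\pi/(2M)\). We now apply \eqref{km} to \(f_n-q\phi_\xi\), which tends to zero on \(U\), and obtain
\[
\limsup_n\|f_n-q\phi_\xi\|\le2T\bigl(1/M+|q|\,\|d_\xi\|\bigr)\le6T/M .
\]
If \(\xi<\pi/T\), then \(\phi_\xi=1\), and \(\|f_n-q\|\ge1\) because \(f_n\in H\). If \(\xi\ge\pi/T\), then \(|q|\le\pi/(2M\Delta_2)\). In both cases \(1\le(\pi/2+6\pi)/(M\Delta_2)<1\), a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm1}]
We use the time cutoff argument of Burq--Zworski and Miller \cite{BZ,Mi}, keeping a source term. Let \(\tau:=2\pi M\), and let \(\dot f+Df=g\) on \([0,\tau]\), with values in \(H\). Put \(\chi(t):=\sin(\pi t/\tau)1_{[0,\tau]}(t)\). Lemma~\ref{hautus} and Plancherel's theorem give, first for regular data and then by density,
\[
\|\chi f\|_{L^2_t}\le M\|\chi'f\|_{L^2_t}+M\|g\|_{L^2_t}+N\|Qf\|_{L^2_t}.
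\]
The norm \(\|f(t)\|\) differs from \(\|f(0)\|\) by at most \(\sqrt\tau\|g\|_{L^2_t}\). Also, \(\|\chi\|_{L^2}=2M\|\chi'\|_{L^2}=\sqrt{\pi M}\). Since \(3\sqrt{2\pi}+2/\sqrt\pi<9\), we obtain
\[
\|f(0)\|\le9\sqrt M\,\|g\|_{L^2_t}+N'\|Qf\|_{L^2_t},\qquad N':=2N/\sqrt{\pi M}.
\]
Given \(e_0\in H\), the Hahn--Banach theorem now provides \(e,v\in L^2(0,\tau;H)\) with
\[
\|e\|_{L^2_t}\le9\sqrt M\|e_0\|,\quad\|v\|_{L^2_t}\le N'\|e_0\|,\quad
\langle e_0,f(0)\rangle+\int_0^\tau\bigl(\langle e,g\rangle+\langle v,Qf\rangle\bigr)dt=0
\]
for all such \(f,g\). Let \(\tilde e\) solve \(\partial_t\tilde e+D\tilde e=Qv\) with \(\tilde e(0)=e_0\). Then \(\langle\tilde e(\tau),f(\tau)\rangle=\int_0^\tau\langle\tilde e-e,g\rangle\,dt\). Since \(f(\tau)\) and \(g\) can be chosen independently, \(\tilde e=e\) and \(\tilde e(\tau)=0\).

Put \(r:=M/N'^2\). We have shown that the least value of \(\int_0^\infty(\|e\|^2+r\|v\|^2)\,dt\), subject to \(\dot e+De=Qv\), is at most \(82M\|e_0\|^2\). By linear-quadratic theory \cite[Sec.~6.2]{CZ}, this value is \(\langle\Pi e_0,e_0\rangle\), where \(0\le\Pi\le82M\) solves the Riccati equation, and the optimal control is \(v=-r^{-1}Q\Pi e\). All closed-loop orbits are square integrable, so the closed loop is exponentially stable by Datko's theorem. In the presence of \(w\), the Riccati equation gives
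\[
\frac d{dt}\langle\Pi e,e\rangle\le-\|e\|^2+164M\|e\|\,\|w\| .
\]
Hence the gain is at most \(164M\).

It remains to realize the flux. Since \(U\) is connected and \(Qv\) has mean zero, the problem \(-\Delta\eta=Qv\) in \(U\), \(\partial_n\eta=0\) on \(\partial U\), has a weak solution. Then \(J:=1_U\nabla\eta\) depends boundedly on \(e\) and satisfies \(-\nabla\cdot J=Qv\) in all of \(\Omega\). Together with \(T\le\pi/\Delta_2\), this proves the theorem.
\end{proof}

\section{The Optimal Gain of a Positive Feedback}\label{s:pos}

In this section, we show that positivity replaces the quadratic mean of the detuning by its mean. With \(R_{\min}:=\operatorname{ess\,inf}_GR\) and \(1/0=\infty\), put
\begin{equation}\label{Lambda}
\Lambda:=\min\Bigl\{\frac1\varepsilon,\ \frac1{R_{\min}\Delta_1}\Bigr\}\ge\frac1\pi .
\end{equation}

\begin{theorem}\label{thm2}
Under Assumption~\ref{ass},
\[
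\frac1{6\Delta_1}\le T+\gamma_+\le\frac{C\log(\ee+\Lambda)}{\Delta_1}.
\]
If \(R\) takes finitely many values, each on a set of \(\nu\)-measure at least \(p_0\), then also \(\gamma_+\le C/(p_0\Delta_1)\).
\end{theorem}

\subsection{Lower Bound}

We may assume \(\Delta_1<\pi/(2T)\) and take \(\xi,\psi,\beta\) from \eqref{psi} with \(p=1\). Let \(S\) be a positive feedback. Applying positivity to \(\pm f/\|f\|_\infty\) shows that \(\|S(t)f\|_\infty\le\|f\|_\infty\) for bounded real \(f\in H\). The complex case follows by considering \(\Re(\ee^{i\theta}f)\).

Let \(t_*:=(1-\beta)/\Delta_1\) and \(w:=\ee^{i\xi t}\psi1_{[0,t_*]}(t)\). The response from zero satisfies \(\|e(t)\|_\infty\le(1+\beta)t\). Since \(e(t)\in H\), we have \(|Z|\le\|\psi\|\,\|e\|\). Thus \eqref{Z} gives, for \(t\le t_*\),
\[
\|\psi\|\,\|e(t)\|\ge(1-\beta^2)t-\tfrac12(1+\beta)\Delta_1t^2=\|\psi\|^2\Bigl(t-\frac{t^2}{2t_*}\Bigr).
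\]
Squaring and integrating yields \(\gamma^2\ge\frac2{15}t_*^2\), and so \(\gamma\ge1/(6\Delta_1)\).

\begin{remark}
The same obstruction applies to nonlinear controls that respect a capacity bound. In the situation above, take \(w=0\) and \(e_0=\frac12\Re\psi\). Since \(\int\phi_\xi^2\,d\nu=\beta\), we have \(Z(0)=(1+\beta-2\beta^2)/4\ge1/4\). By \eqref{Z}, every localized trajectory from \(e_0\) with \(0\le\rho\le2\) satisfies \(\|e(t)\|\ge\frac14-\Delta_1t\).
\end{remark}

\subsection{A Recirculating Feedback}

Let \(a(y)\) and \(b(y)\) be the values of the error at the start and at the end of the excursion from \(y\), and let \(q:=e_U\). For a rate function \(\lambda>0\) on \(\Gamma_+\), we impose
\begin{equation}\label{bc}
a=\frac{b+\lambda Rq}{1+\lambda R},\qquad\text{equivalently}\qquad b-a=\lambda R(a-q).
\end{equation}
Arriving mass is thus sent around the same excursion again, except for a fraction exchanged with the contents of \(U\). Repetition lets small phase errors add up linearly. The use of persistence to accelerate mixing is familiar from nonreversible Markov chains \cite{DHN}, and \(U\) plays the role of the buffer in \cite{DM}.

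The closed loop is governed by the scalar function
\[
Y_\lambda(\xi):=i\varepsilon\xi+\int_G\frac{\lambda\zeta_\xi}{\lambda+\zeta_\xi}\,d\nu .
\]
For \(\Re\zeta\ge0\), the real part of \(\lambda\zeta/(\lambda+\zeta)\) is at least \(\lambda|\zeta|^2/(\lambda+|\zeta|)^2\). Hence \eqref{zeta} gives
\begin{equation}\label{Yb}
\Bigl|\frac{\lambda\zeta_\xi}{\lambda+\zeta_\xi}\Bigr|\le\min(\lambda,d_\xi),\qquad
\Re\frac{\lambda\zeta_\xi}{\lambda+\zeta_\xi}\ge\frac\lambda7\,1_{\{d_\xi\ge\lambda\}} .
\end{equation}

\begin{proposition}\label{recirc}
Let \(\lambda\) be bounded and measurable, with \(\lambda\ge\lambda_0\) and \(0<\lambda_0\le\pi/T\). Suppose that \(|Y_\lambda(\xi)|\ge y_0>0\) for all \(\xi\ge\pi/T\). Then there is a positive feedback with
\[
\|S(t)\|_{H\to H}\le\ee^{\pi/2-t/\vartheta},\qquad\vartheta:=30/\lambda_0+2/y_0 .
\]
In particular, \(\gamma_+\le\ee^{\pi/2}\vartheta\).
\end{proposition}

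\begin{proof}
\emph{Step 1: short excursions.}
Replace \(\lambda\) by \(\max(\lambda,h/R)\), with \(h>0\). By \eqref{Yb}, this changes \(Y_\lambda(\xi)\) by at most \(2\xi\,\nu\{x\in G:R<h/\lambda_0\}\). The original function satisfies \(|Y_\lambda|\ge\max(y_0,\varepsilon\xi-\sup\lambda)\), which is bounded below by a positive multiple of \(\xi\). For small \(h\) we therefore have \(\lambda R\ge h\) and \(|Y_\lambda|\ge y_0/2\) on \([\pi/T,\infty)\).

\emph{Step 2: the semigroup.}
Put \(\kappa:=\lambda_0+\mu(\Gamma_+)/\varepsilon\). On the set of \(e\in L^2(\nu)\) that satisfy \(\partial_se\in L^2(G)\) and \eqref{bc}, define
\[
\mathcal Ae:=-\partial_se\ \text{ on }G,\qquad
\mathcal Ae:=-\kappa(e-q)+\frac1\varepsilon\int_{\Gamma_+}(b-a)\,d\mu\ \text{ on }U .
\]
Here \(b-a\in L^2(\mu)\) by the Cauchy--Schwarz inequality, and then \(a,b\in L^2(\mu)\) because \(\lambda R\ge h\). We have \(\mathcal A1=0\) and \(\int\mathcal Ae\,d\nu=0\). Since \(b-q=(1+\lambda R)(a-q)\),
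\begin{equation}\label{diss}
2\Re\langle\mathcal Ae,e\rangle=\int_{\Gamma_+}\bigl(|a-q|^2-|b-q|^2\bigr)d\mu-2\kappa\|Qe\|^2\le-2h\|a-q\|_{L^2(\mu)}^2 .
\end{equation}
For \(\Re z\ge0\) and \(f\in L^2(\nu)\), put
\[
\zeta:=\frac{1-\ee^{-zR}}R,\qquad F:=\frac1R\int_0^R\ee^{-z(R-s)}f\,ds .
\]
Integration along excursions shows that \((z-\mathcal A)e=f\) is equivalent to
\begin{gather}
e(s)=\ee^{-zs}a+\int_0^s\ee^{-z(s-s')}f(s')\,ds',\qquad a=\frac{\lambda q+F}{\lambda+\zeta},\qquad Qe=\frac{Qf}{z+\kappa},\label{r1}\\
\Bigl(\varepsilon z+\int_G\frac{\lambda\zeta}{\lambda+\zeta}\,d\nu\Bigr)q=\varepsilon f_U+\int_G\frac{\lambda F}{\lambda+\zeta}\,d\nu .\label{r2}
\end{gather}
For real \(z>0\), the coefficient of \(q\) lies between \(\varepsilon z\) and \(\varepsilon z+\mu(\Gamma_+)\le\varepsilon(z+\kappa)\). The system is then solvable, so \(\mathcal A\) generates a contraction semigroup by the Lumer--Phillips theorem. If \(f\ge0\), then \(q\ge f_U/(z+\kappa)\). It follows that \(e\ge0\) on \(G\), and that \(e=q+(f-f_U)/(z+\kappa)\ge0\) on \(U\). The semigroup is therefore positive. Let \(S\) be its restriction to \(H\).

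\emph{Step 3: the flux.}
We use a Neumann potential as in \cite[Sec.~V]{KM}, with interface data equal to the exterior traces. For \(e\) in the domain of \(\mathcal A\), let \(\eta\in H^1(U)/\mathbb R\) solve
\[
\int_U\nabla\eta\cdot\nabla\varphi\,d\nu=\int_U(\mathcal Ae)\varphi\,d\nu+\int_{\Gamma_+}\bigl(a\varphi(y)-b\varphi(y')\bigr)d\mu,\qquad\varphi\in H^1(U).
\]
The right side vanishes on constants. It is bounded on \(H^1(U)\) by Lemma~\ref{coord} and the trace theorem, so \(\eta\) exists. For \(\varphi\in C_c^\infty(\Omega)\), integration by parts along excursions gives
\[
\int_K(\mathcal Ae)\varphi\,d\nu=\int_Ge\,u\cdot\nabla\varphi\,d\nu+\int_U\nabla\eta\cdot\nabla\varphi\,d\nu .
\]
Thus \(\mathcal Ae=-\nabla\cdot(ue+J)\) in \(\Omega\), with \(J:=1_U(\nabla\eta-ue)\) and no interface term. By \eqref{diss}, \(\|J\|^2\) is bounded by a fixed multiple of \(\|e\|^2-\Re\langle\mathcal Ae,e\rangle\). The energy identity then bounds \(J\) in \(L^2\), on finite time intervals, in terms of \((e_0,w)\). By density, all mild solutions are localized trajectories.

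\emph{Step 4: the resolvent.}
Let \(e\in H\) and \((i\xi-\mathcal A)e=f\). By conjugation we may take \(\xi\ge0\). Let \(f^\sharp\) be the mean of \(|f|\) along each excursion, so that \(|F|\le f^\sharp\) and \(\|f^\sharp\|_{L^2(G)}\le\|f\|_{L^2(G)}\). Since \(|\lambda+\zeta|\ge\lambda\),
\[
|a|\le|q|+f^\sharp/\lambda_0,\qquad|a-q|\le(f^\sharp+\xi|q|)/\lambda_0 .
\]
Using \(1/\lambda_0+T\le5/\lambda_0\) in \eqref{r1}, and then \eqref{r2}, we get
\begin{equation}\label{three}
\|e\|\le|q|+\frac5{\lambda_0}\|f\|,\qquad\|e-q\|\le\frac5{\lambda_0}\bigl(\|f\|+\xi|q|\bigr),\qquad|Y_\lambda(\xi)|\,|q|\le\|f\| .
\end{equation}

If \(\xi\le\lambda_0/10\), the second inequality and the identity \(\|e-q\|^2=\|e\|^2+|q|^2\) give \(\|e\|\le10\|f\|/\lambda_0\).

If \(\lambda_0/10\le\xi\le\pi/T\), then \(\zeta_\xi\) lies in the closed first quadrant and \(|\zeta_\xi|\ge\lambda_0/16\). Both \(i\xi\) and \((1/\lambda+1/\zeta_\xi)^{-1}\) then lie in that quadrant and have modulus at least \(\lambda_0/17\). Since \(Y_\lambda(\xi)\) is an average of these numbers, \(|Y_\lambda(\xi)|\ge\lambda_0/25\).

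For larger \(\xi\), we have \(|Y_\lambda|\ge y_0/2\). In all cases \eqref{three} gives \(\|e\|\le\vartheta\|f\|\). Wei's theorem \cite{We} states that a contraction semigroup on a Hilbert space satisfies \(\|S(t)\|\le\ee^{\pi/2-t/\vartheta}\) whenever its generator obeys \(\|e\|\le\vartheta\|(i\xi-\mathcal A)e\|\) for all real \(\xi\). This completes the proof.
\end{proof}

\subsection{Choice of the Rates}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm2}]
Write \(\Delta:=\Delta_1\) and \(I(\xi):=\int_Gd_\xi\,d\nu\). For \(\xi\ge\pi/T\), we have \(\varepsilon\xi+I\ge\Delta\).

Suppose first that \(R\) takes finitely many values, and take \(\lambda\equiv\Delta/3\). If \(\varepsilon\xi\ge2\lambda\), then \(|Y_\lambda|\ge\lambda\) by \eqref{Yb}. Otherwise \(I>\lambda\), so \(d_\xi>\lambda\) on some level set of \(R\), and \(\Re Y_\lambda\ge p_0\lambda/7\). Proposition~\ref{recirc} gives the claim.

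In general we combine the rates \(\lambda_j:=2^j\Delta/8\), \(0\le j<L\), where \(L:=\lceil\log_2(32\Lambda)\rceil\). Put \(\xi_*:=(\lambda_{L-1}+\Delta)/\varepsilon\). Partition \(\Gamma_+\) into finitely many cells on which \(R\) has small oscillation. The measure \(R\,d\mu\) has no atoms, so each cell can be split into \(L\) parts of equal measure. Let \(\lambda:=\lambda_j\) on the \(j\)th part of each cell. The integrand of \(Y_{\lambda_j}\) is uniformly continuous in \((\xi,R)\in[0,\xi_*]\times(0,T]\). For a sufficiently fine partition, therefore,
\begin{equation}\label{mix}
\Bigl|Y_\lambda-\frac1L\sum_jY_{\lambda_j}\Bigr|\le\frac\Delta{140L}\quad\text{on }[0,\xi_*].
\end{equation}

Let \(\xi\ge\pi/T\). If \(\xi\ge\xi_*\), then \(|Y_\lambda|\ge\Delta\) by \eqref{Yb}. If \(I\le\varepsilon\xi/2\), then \(|Y_\lambda|\ge\varepsilon\xi/2\ge\Delta/3\). In the remaining case \(I\ge\Delta/3\), and a.e.\ on \(G\),
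\[
d_\xi\le\min(2I/\varepsilon,\ \pi/R_{\min})\le10\Lambda I .
\]
The truncation \(d':=\min(d_\xi,4\Lambda\Delta)\) then satisfies \(d'\ge d_\xi\Delta/(3I)\), so \(\int_Gd'\,d\nu\ge\Delta/3\). At every point with \(d'\ge\Delta/8\), some \(j\) satisfies \(\lambda_j\le d'\le2\lambda_j\). By \eqref{Yb},
\[
\sum_j\Re Y_{\lambda_j}(\xi)\ge\frac1{14}\Bigl(\frac\Delta3-\frac\Delta8\Bigr)\ge\frac\Delta{70}.
\]
With \eqref{mix}, this shows that Proposition~\ref{recirc} applies with \(y_0=\Delta/(140L)\).
\end{proof}

We can now state what the damping condition alone guarantees.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass},
\[
\gl\le CT\sqrt{T/m_T},\qquad\gamma_+\le CT\,(T/m_T).
\]
Neither order can be improved as \(T/m_T\to\infty\).
\end{corollary}
\begin{proof}
Integrating \eqref{cdc} over \(K\) gives \(\varepsilon\ge m_T/T\). The first bound follows from Theorem~\ref{thm1} and \eqref{range}. For the second, take \(\lambda\equiv\pi\varepsilon/(2T)\) in Proposition~\ref{recirc}. Then \(|Y_\lambda|\ge\varepsilon\xi-\lambda\ge\lambda\) for \(\xi\ge\pi/T\). Sharpness is the case \(n=1\) of Proposition~\ref{spokes} below.
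\end{proof}

\section{Examples on a Rotating Disk}\label{s:ex}

We illustrate the results on the unit disk, with polar coordinates \((r,\theta)\), where \(\theta\in\mathbb R/\mathbb Z\). The flow is a rigid rotation. We will use the elementary fact that a random variable \(W\), uniform on an interval of length \(\ell\), satisfies
\begin{equation}\label{unif}
\mathbb P\bigl(\dz W\ge\min(\ell,1)/8\bigr)\ge\tfrac12 .
\end{equation}

\subsection{Straight Spokes}

Let the rotation have period \(1\). Fix distinct angles \(\theta_1,\dots,\theta_n\), with consecutive gaps \(\ell_1,\dots,\ell_n\) summing to \(1\). For small \(\delta>0\), the actuator consists of a hub and \(n\) spokes,
\[
U:=\{r<\sqrt\delta/2\}\cup\bigcup_{j=1}^n\{r<1/2,\ \theta_j<\theta<\theta_j+\delta\}.
\]
Assumption~\ref{ass} holds with \(K=\{r<1/2\}\), \(T=1\), and \(m_T=n\delta\). Moreover, \(\delta\le\varepsilon\le(n+1)\delta\). Define
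\[
E(h):=\min_{k\in\mathbb Z,\ k\ge1}\Bigl(hk+\max_j\dz{k\ell_j}\Bigr).
\]

\begin{proposition}\label{spokes}
As \(\delta\to0\), with constants depending only on the gaps,
\[
\gl\asymp1/E(\sqrt\varepsilon),\qquad\gamma_+\asymp1/E(\varepsilon).
\]
In particular:
\begin{enumerate}
\item Every choice of gaps has \(\gl\ge c\,\varepsilon^{-1/(2n)}\) and \(\gamma_+\ge c\,\varepsilon^{-1/n}\).
\item Both orders are attained if \(n\ge2\) and the gaps are badly approximable, that is, \(\inf_{k\ge1}k^{1/(n-1)}\max_{j<n}\dz{k\ell_j}>0\).
\item If all gaps are rational, which includes \(n=1\), then \(\gl\asymp\varepsilon^{-1/2}\) and \(\gamma_+\asymp\varepsilon^{-1}\).
\end{enumerate}
\end{proposition}
\begin{proof}
The transit times are \(\ell_j-\delta\), each on a set of measure bounded below. For real \(k\ge1/2\), the inequality \(k\delta\le k\varepsilon^{1/p}\) gives
\[
\|d_{2\pi k}\|_p\asymp\varepsilon^{1/p}k+\max_j\dz{k\ell_j}.
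\]
Since \(\sum_j\ell_j=1\), we have \(\dz k\le n\max_j\dz{k\ell_j}\). Replacing \(k\) by the nearest positive integer therefore increases the right side by at most a constant factor. Thus \(\Delta_p\asymp E(\varepsilon^{1/p})\).

By Dirichlet's theorem, for each integer \(B\ge1\) there is \(1\le k\le B^{n-1}\) with \(\max_j\dz{k\ell_j}\le n/B\). Taking \(B=\lceil h^{-1/n}\rceil\) gives \(E(h)\le Ch^{1/n}\). In particular \(\Delta_p\to0\), so the term \(T\) in Theorems~\ref{thm1} and~\ref{thm2} is negligible. This proves the two formulas and the first item. For badly approximable gaps, \(E(h)\ge\min_k(hk+ck^{-1/(n-1)})\ge ch^{1/n}\). For rational gaps, \(E(h)\asymp h\).
\end{proof}

Equal spacing gives the shortest horizon in \eqref{cdc}. It nevertheless gives the worst exponents allowed by Corollary~\ref{cor}.

\subsection{A Bent Spoke}

Take \(n=2\) and \(\theta_1=0\), and replace \(\theta_2\) by \(\frac14+\eta r\), where \(0<\eta\le\frac12\) is fixed. The values of \(T\), \(m_T\), and \(\varepsilon\) do not change. Between the first and the second spoke, \(R=\frac14+\eta r-\delta\). For \(k\ge1/2\), the quantity \(kR\) sweeps an interval of length at least \(\eta/8\) as \(r\) runs over \((\frac14,\frac12)\). By \eqref{unif}, \(d_{2\pi k}\ge\eta/16\) on a subset of \(G\) of measure at least \(c\). Proposition~\ref{recirc} with \(\lambda\equiv\eta/16\), together with \eqref{Yb}, gives
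\[
\gl\le\gamma_+\le C/\eta
\]
for all small \(\delta\). The three actuators below thus satisfy \eqref{cdc} with the same constants and have the same area.
\begin{center}
\begin{tabular}{lcc}
\hline
Two spokes & \(\gl\) & \(\gamma_+\)\\ \hline
straight and opposite & \(\asymp\varepsilon^{-1/2}\) & \(\asymp\varepsilon^{-1}\)\\
straight, with \(\ell_1=(\sqrt5-1)/2\) & \(\asymp\varepsilon^{-1/4}\) & \(\asymp\varepsilon^{-1/2}\)\\
one straight and one bent & bounded & bounded\\ \hline
\end{tabular}
\end{center}

\subsection{Necessity of the Logarithm}

The logarithm in Theorem~\ref{thm2} arose from sharing the mass among several rates. We now construct transit times for which different frequencies require different rates, so that no positive feedback can serve all of them.

\begin{theorem}\label{thm3}
There is a sequence of rigid rotations of the disk, with actuators made of a hub and finitely many straight spokes, for which Assumption~\ref{ass} holds, \(\Lambda\to\infty\), and
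\[
\gamma_+\ge c\log(\ee+\Lambda)/\Delta_1 .
\]
\end{theorem}

\begin{proof}
Fix an integer \(L\ge2\), and put \(M:=L2^L\) and \(\alpha:=1/(4L^24^L)\).

\emph{Step 1: phase errors on \(L\) scales.}
A \emph{type} is a pair \(\tau=(r,\sigma)\in\{1,\dots,2^L\}\times\{\pm1\}^L\). We give types the uniform law. For each scale \(l=1,\dots,L\), split \(\{1,\dots,2^L\}\) into \(2^l\) equal blocks. For each block \(B\) and each row \(\chi\) of a Hadamard matrix indexed by \(B\), define
\[
g(\tau):=\sigma_l\chi(r)1_B(r),\qquad v:=\alpha2^lg .
\]
This gives \(M\) pairs \((g_j,v_j)\), with \(\mathbb Ev_j=0\) and \(\mathbb E[v_jg_{j'}]=\alpha1_{\{j=j'\}}\).

We claim that all nonnegative weights \(t_\tau\) with \(\sum_\tau t_\tau\le t\) satisfy
\begin{equation}\label{scales}
\frac1M\sum_j\min\Bigl(1,\Bigl|\sum_\tau t_\tau v_j(\tau)\Bigr|^2\Bigr)\le\frac{4\alpha t}L .
\end{equation}
Put \(t_r:=\sum_\sigma t_{(r,\sigma)}\) and \(y_{lr}:=\alpha2^lt_r\). By orthogonality of the rows and concavity of \(\min(1,\cdot)\), the average over the rows of one block is at most \(\sum_{r\in B}\min(1,y_{lr}^2)\). The average over scale \(l\) is therefore at most
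\[
2^{-l}\sum_r\min(1,y_{lr}^2)=\alpha\sum_rt_r\min(y_{lr},1/y_{lr}).
\]
Since \(\sum_l\min(y_{lr},1/y_{lr})\le4\), averaging over \(l\) proves \eqref{scales}.

\emph{Step 2: a law of transit times.}
We use a lacunary construction in the spirit of Riesz products. Let \(P\) be a large integer. Given \(\tau\), let \(R\) be uniform on the set of points of \([1,2]\) that satisfy
\begin{equation}\label{digits}
\dz{P^jR-v_j(\tau)}\le\alpha/L,\qquad j=1,\dots,M .
\end{equation}
Under Lebesgue measure, \((R,PR,\dots,P^MR)\) becomes equidistributed in \([1,2]\times(\mathbb R/\mathbb Z)^M\) as \(P\to\infty\), by Weyl's criterion. The measure of the set \eqref{digits} thus tends to \((2\alpha/L)^M>0\). We claim that, for large \(P\),
\begin{equation}\label{nores}
\mathbb E\dz{kR}\ge\alpha/10\qquad\text{for all real }k\ge1/6 .
\end{equation}

Suppose that this fails along a sequence of pairs \((P,k)\) with \(P\to\infty\). Assume first that \(|k-\sum_jn_jP^j|\to\infty\) for every \((n_j)\in\mathbb Z^M\). Approximating the indicator of \eqref{digits} by trigonometric polynomials in \((PR,\dots,P^MR)\) then gives \(\mathbb E\ee^{2\pi ikR}\to0\). Hence \(\liminf\mathbb E\dz{kR}\ge1/(2\pi)\), a contradiction.

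Otherwise, \(k-\sum_jn_jP^j\to k_0\) along a subsequence, for a fixed \((n_j)\). Then
\[
\mathbb E\dz{kR}\to\mathbb E\Bigl\|k_0W_0+V+\sum_{j\ge1}n_jW_j\Bigr\|_{\mathbb Z},\qquad V:=\sum_jn_jv_j(\tau).
\]
Here \(W_0\) is uniform on \([1,2]\), the other \(W_j\) are uniform on \([-\alpha/L,\alpha/L]\), and \(\tau,W_0,\dots,W_M\) are independent. We bound this limit in three cases.
\begin{itemize}
\item If all \(n_j=0\), then \(k_0\ge1/6\), and the limit is at least \(1/96\) by \eqref{unif}.
\item If some \(|n_j|\ge L\), then \eqref{unif}, applied conditionally on all variables except \(W_j\), gives at least \(\alpha/8\).
\item In the remaining case, \(|V|\le1/4\) and some \(n_j\neq0\). Let \(V'\) be an independent copy of \(V\). By the triangle inequality, twice the limit is at least
\[
\mathbb E\dz{V-V'}=\mathbb E|V-V'|\ge\mathbb E|V|\ge|\mathbb E[Vg_j]|\ge\alpha .
\]
\end{itemize}
Each bound exceeds \(\alpha/10\), which proves \eqref{nores}.

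\emph{Step 3: the actuator.}
Fix such a \(P\), and put \(\varepsilon:=\alpha/(LP^M)\). The function \(k\mapsto\dz{kR}\) is \(2\)-Lipschitz. By the law of large numbers, there is therefore a finite sample \((\tau_i,R_i)_{i\le n}\) satisfying \eqref{digits} and
\[
\frac1n\sum_i\dz{kR_i}\ge\frac\alpha{20},\qquad\frac16\le k\le LP^M .
\]
Take a rotation of period \(\sum_i(R_i+\delta)\), with \(n\) spokes that are each crossed in time \(\delta\) and are separated by the transit times \(R_i\). Choose \(\delta<1\) and the hub so that \(\nu(U)=\varepsilon\). Assumption~\ref{ass} holds with \(T=3\) and \(m_T=\delta\). For all \(k\ge1/6\),
\[
\|d_{2\pi k}\|_1=2\pi\Bigl(\varepsilon k+(1-\varepsilon)\frac{\sum_i\dz{kR_i}}{\sum_iR_i}\Bigr)\ge\frac\alpha{20}.
\]
Thus \(\Delta_1\ge\alpha/20\). Since \(R_{\min}\ge1\), it follows that \(\log(\ee+\Lambda)\le CL\).

We assign the type \(\tau_i\) to the \(i\)th sector of \(G\). Put \(\xi_j:=2\pi P^j\) and \(\phi_j:=\phi_{\xi_j}\). Then \(\varepsilon\xi_j\le2\pi\alpha/L\) and \(\int\phi_j\,d\nu=\varepsilon\). By \eqref{digits}, on a sector of type \(\tau\),
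\begin{equation}\label{drift}
\bigl|(\xi_j-\omega_{\xi_j})R-2\pi v_j(\tau)\bigr|\le2\pi\alpha/L .
\end{equation}

\emph{Step 4: every positive feedback is slow.}
Extend a positive feedback \(S\) to \(L^2(\nu)\) by \(S(t)1=1\). Each \(S(t)\) is then a Markov operator preserving \(\nu\). Write \(t=Nh\), with \(N\) an integer and \(h\le\varepsilon\). Let \(x_0,\dots,x_N\) be the stationary Markov chain with law \(\nu\) and transition operator \(S(h)\).

Call step \(k\) \emph{free} if \(x_k\in G\) and \(s(x_k)>h\). On this set \(S(h)f=f\circ X_{-h}\), because \(J=0\) on \(G\). At a free step, therefore, \(x_{k+1}=X_{-h}(x_k)\) almost surely, and
\begin{equation}\label{factor}
\phi_j(x_k)\overline{\phi_j(x_{k+1})}\,\ee^{-i\xi_jh}=\ee^{-i(\xi_j-\omega_{\xi_j}(x_k))h}.
\end{equation}
The subsets \(\{s>h\}\) and \(\{s<R-h\}\) of \(G\) have equal measure. By stationarity, a step that is not free almost surely ends outside the second set. Both \(x_k\) and \(x_{k+1}\) are then within time \(h\) of \(\overline U\), so the left side of \eqref{factor} has an argument of modulus at most \(5\xi_jh\). A given step fails to be free with probability at most \(\varepsilon+h\le2\varepsilon\).

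Let \(t_\tau\) be the sum of \(h/R(x_k)\) over the free steps in sectors of type \(\tau\). These weights do not depend on \(j\), and \(\sum_\tau t_\tau\le t\). Multiplying over all steps and using \eqref{drift}, we obtain
\[
\phi_j(x_0)\overline{\phi_j(x_N)}\,\ee^{-i\xi_jt}=\exp\Bigl(-2\pi i\sum_\tau t_\tau v_j(\tau)+i\mathcal E_j\Bigr),
\]
where \(\mathbb E|\mathcal E_j|\le2\pi\alpha t/L+10\varepsilon\xi_jt\le22\pi\alpha t/L\). Put \(\psi_j:=\overline{\phi_j}-\varepsilon\in H\). The inequality \(1-\cos(2\pi A+\mathcal E)\le2\pi^2\min(1,A^2)+|\mathcal E|\) and \eqref{scales} give
\[
\frac1M\sum_j\Re\Bigl(\ee^{-i\xi_jt}\int\phi_j\,S(t)\psi_j\,d\nu\Bigr)\ge1-\varepsilon^2-\frac{150\alpha t}L\ge\frac12,\qquad t\le t_*:=\frac L{600\alpha}.
\]
Let \(e_j\) be the response from zero to \(w_j:=\ee^{i\xi_jt}\psi_j1_{[0,t_*]}(t)\). Integrating the last inequality gives \(M^{-1}\sum_j\|e_j(t)\|\ge t/2\) for \(t\le t_*\). Some \(j\) therefore has \(\|e_j\|_{L^2_t}^2\ge t_*^3/12\), while \(\|w_j\|_{L^2_t}^2\le t_*\). Hence
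\[
\gamma_+\ge t_*/4\ge cL/\Delta_1\ge c\log(\ee+\Lambda)/\Delta_1 .
\]
Finally, \(\gamma_+\Delta_1\ge cL\) and Theorem~\ref{thm2} force \(\Lambda\to\infty\) as \(L\to\infty\).
\end{proof}

\section{Conclusion}

For steady incompressible transport with a uniform reference and a connected Lipschitz actuator, the characteristic damping condition still gives stabilization when the flux is localized and the density must stay nonnegative. It no longer determines the achievable gain. Up to the horizon \(T\) and absolute factors, that gain is \(1/\Delta_2\) for general localized fluxes. For positive linear time-invariant feedback it is \(1/\Delta_1\), up to a logarithm that is sometimes necessary.

Some questions remain open. Our feedbacks are nonlocal inside the actuator, and we give no bound on their fluxes that is uniform in the geometry. The lower bounds persist under such further constraints, but they may cease to be sharp. We have also not treated compressible or time-dependent fields, for which the stationary measure used in \eqref{Delta} would need a substitute.

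\begin{thebibliography}{99}
\bibitem{BLR} C. Bardos, G. Lebeau, and J. Rauch, ``Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,'' \emph{SIAM J. Control Optim.}, vol.~30, 1992.
\bibitem{KM} C. Kitsos and I. R. Manchester, ``Localized stabilization of transport PDEs by interior flux feedback,'' arXiv:2608.06249, 2026.
\bibitem{DMR} M. Duprez, M. Morancey, and F. Rossi, ``Approximate and exact controllability of the continuity equation with a localized vector field,'' \emph{SIAM J. Control Optim.}, vol.~57, 2019.
\bibitem{PR} N. Pogodaev and F. Rossi, ``Trajectory stabilization of nonlocal continuity equations by localized controls,'' arXiv:2403.02837, 2024.
\bibitem{AH} K. Ammari and T. Hmidi, ``Ergodicity effects on transport-diffusion equations with localized damping,'' arXiv:2004.07712, 2020.
\bibitem{RZ} D. L. Russell and B.-Y. Zhang, ``Exact controllability and stabilizability of the Korteweg--de Vries equation,'' \emph{Trans. Amer. Math. Soc.}, vol.~348, 1996.
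\bibitem{KS} M. Kramar and E. Sikolya, ``Spectral properties and asymptotic periodicity of flows in networks,'' \emph{Math. Z.}, vol.~249, 2005.
\bibitem{DM} A. Dobrick and F. G. Martin, ``Well-posedness and long-term behaviour of buffered flows in infinite networks,'' arXiv:2404.14090, 2024.
\bibitem{DZ} R. D\'ager and E. Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}. Springer, 2006.
\bibitem{AS} K. Ammari and M. Sini, ``Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors,'' arXiv:2611.33568, 2026.
\bibitem{DL} R. J. DiPerna and P.-L. Lions, ``Ordinary differential equations, transport theory and Sobolev spaces,'' \emph{Invent. Math.}, vol.~98, 1989.
\bibitem{BZ} N. Burq and M. Zworski, ``Geometric control in the presence of a black box,'' \emph{J. Amer. Math. Soc.}, vol.~17, 2004.
\bibitem{Mi} L. Miller, ``Controllability cost of conservative systems: resolvent condition and transmutation,'' \emph{J. Funct. Anal.}, vol.~218, 2005.
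\bibitem{CZ} R. F. Curtain and H. Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}. Springer, 1995.
\bibitem{DHN} P. Diaconis, S. Holmes, and R. M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.
\bibitem{We} D. Wei, ``Diffusion and mixing in fluid flow via the resolvent estimate,'' \emph{Sci. China Math.}, vol.~64, 2021.
\end{thebibliography}
\end{document}
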